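\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator{\vol}{Vol}
\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}
\newcommand{\X}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\lambda}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[On the hitting exponent of a high-dimensional orthant]{On the hitting exponent of a high-dimensional orthant: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The first time at which $d\geq2$ independent Brownian particles are simultaneously negative has a polynomial tail. Its exponent is determined by the principal Dirichlet eigenvalue $\la_1$ of the sphere $\X^{d-1}$ with one orthant removed. Humbert and Raschel proved that $\la_1$ lies between constant multiples of $d\,2^{-d}$ and $d^3\,2^{-d}$. We give a short proof with explicit constants, using only the Poincar\'e inequality and the translation invariance of Lebesgue measure. By a separate argument, we also show that $d^3\,2^{-d}$ is the true order of $\la_1$.
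\end{abstract}

\maketitle

\section{Introduction and main results}

Let $B_1(t),\ldots,B_d(t)$ be independent standard Brownian motions, started from a point $x$ outside the orthant $\R_-^d=(-\infty,0]^d$, and let
\begin{equation*}
   \tau_d=\inf\bigl\{t>0:\ \max_{i}B_i(t)<0\bigr\}.
\end{equation*}
Hitting times of this kind arise in pursuit problems \cite{BrGr,Ke} and in the statistical physics of first passage \cite{BNKr}. By the theory of Brownian motion in cones \cite{DB,BaSm}, for fixed $d$ and $x$ the probability that $\tau_d>t$ is equivalent, as $t\to\infty$, to a positive multiple of $t^{-p_d/2}$. For $d\geq2$, the exponent $p_d$ is the positive root of
\begin{equation}
\label{eq:p}
   p_d(p_d+d-2)=\la_1,
\end{equation}
where $\la_1=\la_1(d)$ is the principal Dirichlet eigenvalue of $U_d=\X^{d-1}\setminus\R_-^d$. In other words, if $\si$ is the uniform probability measure on $\X^{d-1}$,
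\begin{equation}
\label{eq:rayleigh}
   \la_1=\inf_{u\in H_0^1(U_d)\setminus\{0\}}\frac{\int|\nabla u|^2\,d\si}{\int u^2\,d\si}.
\end{equation}

Beyond $p_1=1$ and $p_2=\frac23$, no exact value seems to be available. Ben-Naim and Krapivsky \cite{BNKr} predicted that $p_d$ decays exponentially, on the basis of simulations and of a comparison of $U_d$ with a spherical cap of the same volume. Humbert and Raschel \cite[Thm~1]{HuRa} then proved that $cd\,2^{-d}\leq\la_1\leq Cd^3\,2^{-d}$ for some constants $c,C>0$. Our purpose is to give a simpler proof of their theorem, which yields $c=\frac12$ and $C=7$.

\begin{thm}
\label{thm:main}
For every $d\geq2$,
\begin{equation*}
   \frac{d-1}{2^d}\leq\la_1\leq\frac{7d^3}{2^d}.
\end{equation*}
In particular, $\frac1d\log\la_1\to\log\frac12$ as $d\to\infty$.
\end{thm}

(The statement in \cite{HuRa} is written for $d\geq1$. However, $U_1$ is a single point and has no positive eigenvalue. Assigning any positive value to $\la_1(1)$ would only affect the constants.) Theorem~\ref{thm:main} and \eqref{eq:p} give $p_d^2\leq\la_1\to0$, and we recover \cite[Cor.~2]{HuRa}:

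\begin{cor}
As $d\to\infty$, we have $p_d\to0$ and $p_d\sim\la_1/d$.
\end{cor}

Let us compare our argument with that of \cite{HuRa}, the only earlier proof we know of. There, the lower bound is derived from the sharp Sobolev inequality on the sphere, that is, from the value of its Yamabe constant. We need only the spectral gap of the sphere. The way we use it is classical for reversible Markov chains, see e.g.\ \cite{AlBr}.

For the upper bound, the test function and its scale $d^{-3/2}$ are due to Humbert and Raschel; we merely take a piecewise linear cutoff instead of a smooth one. The main work in \cite{HuRa} is to bound the measure of a slightly enlarged spherical orthant. This is done by slicing the sphere and running a double induction, on the dimension and on the number of displaced faces. We replace that induction by a single inclusion: in $\R^d$, the enlarged orthant is a \emph{translate} of the orthant. Volume comparisons of this type are common in convex geometry, and our contribution is to notice that one of them suffices here. As the resulting bound is not asymptotic, the argument by contradiction along a subsequence in \cite{HuRa} also disappears.

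Theorem~\ref{thm:main} leaves a gap of order $d^2$. The following complement closes it, and plays no part in the proof of the theorem.

\begin{prop}
\label{prop:sharp}
For every $d\geq2$, we have $\la_1\geq\frac1{90}\,d^3\,2^{-d}$. Hence, up to constant factors, $\la_1$ is of order $d^3\,2^{-d}$ and $p_d$ is of order $d^2\,2^{-d}$.
\end{prop}

We end with a question that our arguments leave open: does $2^d\la_1/d^3$ converge as $d\to\infty$, and if so, what is its limit?

\section{Proof of Theorem~\ref{thm:main}}

Fix $d\geq2$. Functions in $H_0^1(U_d)$ are extended by $0$ to $\X^{d-1}$. The $2^d$ orthants are congruent, so $\si(U_d)=1-2^{-d}$.

\subsection{A preliminary lemma}
The upper bound rests on the next estimate, whose proof is given in Section~\ref{sec:lemma}.

\begin{lem}
\label{lem:vol}
For $a\geq0$, let $\Si_d(a)=\{x\in\X^{d-1}:\ x_i\leq a\text{ for all }i\}$. Then
\begin{equation*}
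   \si\bigl(\Si_d(a)\bigr)\leq\biggl(\frac{1+a\sqrt d}{2}\biggr)^{d}.
\end{equation*}
\end{lem}

\subsection{The lower bound}
The first nonzero eigenvalue of the Laplacian on $\X^{d-1}$ is $d-1$, see e.g.\ \cite[Ch.~II]{Ch}. Equivalently, every $u\in H^1(\X^{d-1})$ satisfies the Poincar\'e inequality
\begin{equation*}
   \int|\nabla u|^2\,d\si\geq(d-1)\biggl(\int u^2\,d\si-\Bigl(\int u\,d\si\Bigr)^2\biggr).
\end{equation*}
If $u$ vanishes outside $U_d$, then $(\int u\,d\si)^2\leq(1-2^{-d})\int u^2\,d\si$ by the Cauchy--Schwarz inequality. Therefore $\la_1\geq(d-1)2^{-d}$.

\subsection{The upper bound}
Take $a=d^{-3/2}$ and put $v=\si(\Si_d(a))$. Lemma~\ref{lem:vol} gives $v\leq2^{-d}(1+\frac1d)^d$, so that $v\leq e\,2^{-d}$ and also $v\leq(\frac34)^d\leq\frac9{16}$. The function
\begin{equation*}
   \eta(x)=\min\bigl\{a,\ \max\{0,x_1,\ldots,x_d\}\bigr\},\qquad x\in\X^{d-1},
\end{equation*}
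is $1$-Lipschitz and vanishes outside $U_d$. It thus belongs to $H_0^1(U_d)$, and $|\nabla\eta|\leq1$ almost everywhere. On the open set $\X^{d-1}\setminus\Si_d(a)$, of measure $1-v$, we have $\eta=a$ and $\nabla\eta=0$. By \eqref{eq:rayleigh},
\begin{equation*}
   \la_1\leq\frac{v}{a^2(1-v)}\leq\frac{16e}{7}\,\frac{d^3}{2^d}\leq\frac{7d^3}{2^d}.
\end{equation*}

\subsection{Proof of Lemma~\ref{lem:vol}}
\label{sec:lemma}
Let $\mathbb B$ be the closed unit ball of $\R^d$. The sector $S=\{rx:\ 0\leq r\leq1,\ x\in\Si_d(a)\}$ has volume $\si(\Si_d(a))\vol(\mathbb B)$. Its points have norm at most $1$ and all coordinates at most $a$. Since the vector $(a,\ldots,a)$ has norm $a\sqrt d$,
\begin{equation*}
   S-(a,\ldots,a)\ \subset\ \R_-^d\cap\bigl(1+a\sqrt d\,\bigr)\mathbb B.
\end{equation*}
The set on the right has volume $2^{-d}(1+a\sqrt d\,)^d\vol(\mathbb B)$. This proves the lemma, and with it Theorem~\ref{thm:main}.\qed

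\section{Proof of Proposition~\ref{prop:sharp}}

We view $p=p_d$ as a Gaussian Rayleigh quotient. This device is familiar from the approach of Beckner, Kenig and Pipher to the Friedland--Hayman inequality, see \cite[Prop.~1.3]{BeJe} and the discussion before it. We then adapt the classical argument that bounds a capacity from below by the inverse of an energy.

Let $X,Y$ be independent standard Gaussian vectors in $\R^d$, with common law $\gamma$. Norms and scalar products are those of $L^2(\gamma)$. We write $g=\sum_{k\geq0}g_k$ for the orthogonal decomposition of $g\in L^2(\gamma)$ into Hermite components of degree $k$, so that $g_0=\E g(X)$. We use two standard identities, see e.g.\ \cite[Ch.~1]{Nu}:
\begin{equation}
\label{eq:hermite}
   \|\nabla g\|^2=\sum_{k\geq0}k\|g_k\|^2,\qquad
   \E\bigl[g(X)\,g(X\cos\theta+Y\sin\theta)\bigr]=\sum_{k\geq0}\|g_k\|^2\cos^k\theta.
\end{equation}
The first holds for $g\in H^1(\gamma)$. The second, a consequence of Mehler's formula, holds for $g\in L^2(\gamma)$ and $0\leq\theta\leq\frac\pi2$.

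\subsection{The indicator of the orthant}
Let $h$ be the indicator function of $\R_-^d$. The two conditions $X_i\leq0$ and $X_i\cos\theta+Y_i\sin\theta\leq0$ say that $(X_i,Y_i)$ lies in a planar wedge of angle $\pi-\theta$. This has probability $\frac{\pi-\theta}{2\pi}$ (Sheppard's formula). By independence of the coordinates and \eqref{eq:hermite},
\begin{equation*}
   \sum_{k\geq0}\|h_k\|^2\cos^k\theta=\Bigl(\frac{\pi-\theta}{2\pi}\Bigr)^d\leq2^{-d}e^{-\theta d/\pi}.
\end{equation*}
Multiply by $\sin\theta$ and integrate over $[0,\frac\pi2]$. As $\sin\theta\leq\theta$, we get
\begin{equation}
\label{eq:h}
   \sum_{k\geq0}\frac{\|h_k\|^2}{k+1}\leq2^{-d}\int_0^\infty\theta\,e^{-\theta d/\pi}\,d\theta=\frac{\pi^2}{d^2\,2^d}.
\end{equation}

\subsection{The eigenfunction}
Let $m\geq0$ be a minimizer in \eqref{eq:rayleigh} with $\int m^2\,d\si=1$, and set $f(x)=|x|^p\,m(x/|x|)$. In polar coordinates,
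\begin{equation*}
   \|f\|^2=\E|X|^{2p}=(2p+d-2)\,\E|X|^{2p-2},\qquad
   \|\nabla f\|^2=(p^2+\la_1)\,\E|X|^{2p-2}.
\end{equation*}
These moments are finite because $p>0$ and $d\geq2$, and approximating $m$ by smooth functions shows that $f\in H^1(\gamma)$. By \eqref{eq:p} we have $p^2+\la_1=p(2p+d-2)$, whence $\|\nabla f\|^2=p\|f\|^2$. In view of \eqref{eq:hermite}, this reads
\begin{equation}
\label{eq:f}
   \sum_{k\geq1}(k-p)\|f_k\|^2=pf_0^2,\qquad\text{where }f_0=\E f(X)>0.
\end{equation}

\subsection{Conclusion}
We claim that
\begin{equation}
\label{eq:claim}
   p\geq\frac{1}{3\pi^2}\,\frac{d^2}{2^d}.
\end{equation}
Since $d^2\,2^{-d}\leq\frac98$, we may assume that $p\leq\frac13$. Then $k+1\leq3(k-p)$ for all $k\geq1$. As $f$ vanishes on the orthant, $0=\langle f,h\rangle=2^{-d}f_0+\sum_{k\geq1}\langle f_k,h_k\rangle$. The Cauchy--Schwarz inequality, \eqref{eq:f} and \eqref{eq:h} now give
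\begin{equation*}
   \frac{f_0^2}{4^d}\leq\biggl(\sum_{k\geq1}(k+1)\|f_k\|^2\biggr)\biggl(\sum_{k\geq1}\frac{\|h_k\|^2}{k+1}\biggr)\leq3pf_0^2\,\frac{\pi^2}{d^2\,2^d},
\end{equation*}
which is \eqref{eq:claim}.

For $d\geq3$, equation \eqref{eq:p} yields $\la_1\geq pd/3$, and the lower bound on $\la_1$ follows because $9\pi^2<90$. For $d=2$, it is contained in Theorem~\ref{thm:main}. Finally, for $d\geq3$ the same theorem gives $p\leq3\la_1/d\leq21\,d^2\,2^{-d}$, which together with \eqref{eq:claim} determines the order of $p_d$.\qed

\end{document}
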